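# Convex Identification of Plants With Random Pole Angles From Records With Adversarially Missing Samples

Claude

*Autonomous unpublished manuscript*

**Abstract—Samples are often lost because of their values, as when a sensor saturates. Existing guarantees for convex identification either require a loss pattern that is random or fixed in advance, or tolerate a fraction of losses that vanishes as the order grows. We consider free and impulse responses of plants whose pole angles are independent and uniform. For a lightly damped plant with at most $N^{1-\epsilon}$ modes, we prove that, with high probability, a windowed Hankel nuclear norm program identifies the plant exactly after any $c(\epsilon)N$ of its $N$ samples are deleted. The residues and the deleted set may be chosen with full knowledge of the poles, and no pole separation is assumed. A companion result covers noise and mixed time constants, when the record outlasts the transients and the losses are sparse in its initial and final segments. For atomic norm minimization with undamped, separated modes, we determine the tolerable fraction up to a factor $O((\log\log N)^3)$. The proofs rest on an uncertainty principle that holds between one random set of frequencies and all small sets of time instants at once.**

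**Index Terms—Atomic norm, Hankel nuclear norm, identification, missing data, uncertainty principle.**

## I. Introduction

Convex methods for low-order identification handle a fragmented record by dropping the lost samples from the constraints. Yılmaz, Bekiroglu, Lagoa and Sznaier [1] developed this approach for the atomic norm of [2], as an alternative to Hankel nuclear norm minimization [3]. Their analysis concerns convergence to the optimum of the convex program. It leaves open when that optimum is the plant.

Their missing-data example shows why this is delicate. The response is measured at its local extrema, so the sampling pattern is a function of the unknown plant. The same is true under saturation and event-triggered transmission. One therefore wants a guarantee that holds for all patterns simultaneously.

### A. Previous Work

Guarantees that cover every pattern allow few losses. Donoho and Stark [4] showed that $\ell_1$ minimization recovers $n$ on-grid frequencies when the missing fraction is below $1/(2n)$. Guarantees for convolution nuclear norms under arbitrary sampling scale in the same way [5]. For worst-case plants this is unavoidable (Section VI-A).

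Many more samples can be lost if the pattern is random [6]–[9], or if it is fixed and the spectrum is then drawn at random [10], [11]. Neither assumption covers a pattern computed from the signal. A direct union bound does not help either. There are $e^{cN}$ patterns of constant density, while $n$ on-grid frequencies carry only about $n\log N$ bits.

Bourgain's $\Lambda(p)$ theorem [12] implies that a *known* random set of $N^{1-\epsilon}$ on-grid frequencies withstands the loss of any small constant fraction of the samples; see also [13]. In identification, however, a competing model may use arbitrary frequencies. The recovery results derived from [12] in [14] take the missing set to be generic. Robustness to signal-dependent deletions is known for Gaussian measurements [15], and the difficulty of applying standard sparse recovery theory to clipped sums of sinusoids is discussed in [16].

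This paper raises the tolerable fraction of adversarial losses from order $1/n$ to a constant, for plants with unknown random pole angles and up to $N^{1-\epsilon}$ modes. The precise assumptions are given in Section IV. To our knowledge, no such guarantee was available even on the Fourier grid.

The main step combines Maurey's random sparsification [17], used for Fourier sampling in [9], with the soft-thresholding estimate of Donoho and Johnstone [18]. The passage to system identification uses a finite form of Peller's trace-class inequality [19], [20], the usual null space argument for the nuclear norm [21], and interpolating certificates in the style of [22].

## II. Preliminaries

### A. Notation

The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripted constants are fixed. In particular, $c_0\le 0.01$ is sufficiently small and $C_0$ is sufficiently large.

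The record is indexed by $0\le t<N$, where $N=2K-1$ and $K\ge2$. Its Hankel matrix is $\mathcal H(x)=[x_{a+b}]_{0\le a,b<K}$, and $\|\cdot\|_*$ is the nuclear norm. For a set $T$, the sequence $x_T$ equals $x$ on $T$ and zero elsewhere.

Integrals over the circle are normalized to total mass one. For a finitely supported sequence $f$, put
$$\hat f(\omega)=\sum_t f_te^{-i\omega t},\qquad \|f\|_{\mathcal W}=\int|\hat f|.$$
This norm is invariant under modulation and satisfies $\|fh\|_{\mathcal W}\le\|f\|_{\mathcal W}\|h\|_{\mathcal W}$. The *$L$-bins* are the arcs $[2\pi\xi/L,2\pi(\xi+1)/L)$, $0\le\xi<L$.

For $L\ge2$ and $0<\beta<1$, let
$$\kappa(L,\beta)=1+\frac{\log L}{\log(1/\beta)}.$$
With $\kappa=\kappa(L,\beta)$, define
$$\delta(L,\beta)=\begin{cases}\dfrac{c_0}{\kappa\log^3(2\kappa)},&\beta\le c_0,\\[2mm] 0,&\beta>c_0.\end{cases}\tag{1}$$
If $\beta\le\min\{c_0,L^{-\epsilon}\}$, then $\delta(L,\beta)$ is bounded below in terms of $\epsilon$ alone.

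### B. Problem Statement

Fix radii $r_1,\dots,r_n\in(0,1]$. Throughout, the angles $\omega_1,\dots,\omega_n$ are independent and uniform on the circle, and $p_j=r_je^{i\omega_j}$. A *response* is any sequence
$$g_t=\sum_{j=1}^n\big(b_jp_j^t+b_j'\bar p_j^{\,t}\big),\qquad b_j,b_j'\in\mathbb C.\tag{2}$$
This includes all free responses of a real plant with these poles, and its impulse response without the direct term.

**Problem 1:** Given

1. a set $T$ of missing instants, which may depend arbitrarily on the poles and on $g$;
2. measurements $y_t$ for $t\notin T$, with $\|(y-g)_{T^c}\|_2\le\eta$,

recover $g$ without knowing its poles.

All probabilities in our results refer to the angles alone. There are three obstacles. (C.1) The patterns are too numerous to treat one at a time. (C.2) The difference between two candidate models has no randomness of its own. (C.3) The poles lie off any grid, may cluster, and may decay at different rates.

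## III. Convex Relaxation

### A. Two Convex Programs

The first program is
$$\min_x\ \|\mathcal H(x)\|_*\quad\text{subject to}\quad\|(x-y)_{T^c}\|_2\le\eta.\tag{3}$$
For undamped plants and exact data, we also consider
$$\min\ \sum_\nu|b_\nu|\quad\text{subject to}\quad\sum_\nu b_\nu e^{i\nu t}=y_t\quad(t\notin T),\tag{4}$$
over finite sums with arbitrary distinct frequencies. The least cost of representing a complete record $x$ in this way is its atomic norm $\|x\|_{\mathcal A}$. These are complex first-order atoms, as in [2]. They all have the same Hankel nuclear norm, in keeping with the normalization of [1].

### B. An Uncertainty Principle for All Patterns

The following theorem addresses (C.1) and (C.2). In its simplest instance, $\theta_j$ is the indicator of one uniformly random frequency and $\beta=n/L$.

**Theorem 1:** Let $L\ge2$, $0<\beta\le e^{-2}$ and $\kappa=\kappa(L,\beta)$. Let $\theta_1,\dots,\theta_n$ be independent random nonnegative functions on $\mathbb Z_L$, each with sum at most one. Suppose that $\Theta=\sum_j\theta_j$ satisfies $\mathbb E\,\Theta(\xi)\le\beta$ for every $\xi$.

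With probability at least $1-\beta/L$, the following holds for all $0<\delta\le1/e$, all $T\subset\mathbb Z_L$ with $|T|\le\delta L$, and all $f_t=\sum_\xi x_\xi e^{2\pi i\xi t/L}$:
$$\sum_\xi\min\{1,\Theta(\xi)\}\,|x_\xi|\le C\Big(\sqrt\beta+\sqrt{\kappa\delta\log^3(1/\delta)}\Big)\|x\|_1+C\sqrt{\frac nL}\,\|f_{T^c}\|_2.\tag{5}$$

The proof is in Appendix A-A. Its idea is that a sequence which is sparse in time can be rebuilt from a small random part of its Fourier expansion, because thresholding removes most of the sampling noise. Its large Fourier coefficients therefore have a short description. A random set of frequencies has little overlap with any set that has a short description, and the pattern $T$ never has to be described.

**Corollary 2:** Let $\theta_j$ be independent random nonnegative functions on the circle, and let $\Theta=\sum_j\theta_j$. Suppose that their suprema over the $L$-bins satisfy the hypotheses of Theorem 1 with $\beta\le c_0$. Put $\gamma=c_0^{1/3}$. With probability at least $1-\beta/L$,
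$$\int\min\{1,\Theta\}\,|\hat f|\le\gamma\|f\|_{\mathcal W}+C\sqrt{n/L}\,\|f_{T^c}\|_2\tag{6}$$
for every $f$ supported on $L$ consecutive instants and every $T$ containing at most $\delta(L,\beta)L$ of them.

*Proof:* Apply (5) to $f_te^{-ivt}$, whose coefficients are $\hat f(v+2\pi\xi/L)/L$, and average over $v\in[0,2\pi/L)$. By (1), the factor multiplying $\|x\|_1$ is at most $C\sqrt{c_0\log^3(1/c_0)}\le\gamma$. ∎

## IV. Identification Guarantees

We begin with strictly stable plants. Define the time constants and the modal density at scale $L$ by
$$\tau_j=\frac1{1-r_j},\qquad\beta_L=\sum_{j=1}^n\frac1{L+\tau_j}.$$
Call $T$ *admissible* if, for every $2\le L\le N$, it contains at most $\delta(L,\beta_L)L$ of the first $L$ instants and at most that many of the last $L$ instants.

**Theorem 3:** Suppose that all $r_j<1$ and
$$N\ge C_0\big(n+\max_j\tau_j\,\log N\big).\tag{7}$$
With probability at least $1-N^{-1}-\min\{c_0,\sum_j(1-r_j)\}$, the following holds. For every response $g$, every admissible $T$ and all data as in Problem 1, each solution $g^\star$ of (3) satisfies
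$$\|\mathcal H(g^\star-g)\|_*\le C\sqrt{nN}\,\eta.$$
In particular, $g$ is the unique solution when $\eta=0$.

The proof, which addresses (C.3), is in Appendix A-B.

*Remark 1:* Suppose that, for each $L\ge1$, at most $AL^{1-\epsilon}$ modes have $\tau_j\le L$, where $0<\epsilon<1$. Dyadic summation gives $\beta_L\le CAL^{-\epsilon}/\epsilon$. Hence $\delta(L,\beta_L)$ is bounded below for $L\ge L_0(A,\epsilon)$. There is then a constant $0<\delta_*(A,\epsilon)<1/L_0$ such that every $T$ of density at most $\delta_*$ in each initial and final segment is admissible. This constant does not depend on $n$ or $N$.

For lightly damped plants, the restriction on the location of the losses can be removed.

---

**Algorithm 1:** Identification from an arbitrary loss pattern.

1. Let $N'$ be the largest odd integer not exceeding $N/2$, and let $\rho=1-6C_0(\log N)/N$.
2. Choose a subrecord $[t_0,t_0+N')$ that minimizes the largest density of $T$ in its initial and final segments.
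3. Solve (3) on this subrecord, with $\eta=0$ and data $\rho^ty_{t_0+t}$.
4. Divide the solution by $\rho^t$ and compute its minimal realization.

---

**Corollary 4:** Let $N$ be sufficiently large, $n\le N/\log^2N$, and $1-(\log N)/N\le r_j\le1$. With probability at least $1-Cn(\log N)/N$, Algorithm 1 identifies every response from exact data, for every $T$ with
$$|T|\le\delta(N,n/N)\,N/400.$$
In particular, if $n\le N^{1-\epsilon}$, any $c(\epsilon)N$ samples may be missing.

*Proof:* The sequence $\rho^tg_{t_0+t}$ is a response with poles $\rho p_j,\rho\bar p_j$, whatever the value of $t_0$. These poles satisfy (7) with $N'$ in place of $N$. They also satisfy
$$\beta_L\le\sum_j(1-\rho r_j)\le Cn(\log N)/N\le(n/N)^{1/3}\le c_0.$$
Thus $\kappa(L,\beta_L)\le3\kappa(N,n/N)$. Since $\kappa(N,n/N)\ge2$, it follows that $\delta(L,\beta_L)\ge\delta_1:=\delta(N,n/N)/20$.

Consider the intervals in which $T$ has density greater than $\delta_1$. Their union has a subcover of multiplicity at most two, so it contains at most $2|T|/\delta_1\le N/10$ points. There are more than $N/2$ choices of $t_0$, so some subrecord has neither endpoint in this union. Step 2 therefore produces an admissible pattern.

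Theorem 3 now gives $N'\ge4n$ consecutive exact samples, which determine a response of order at most $2n$. ∎

For separated undamped modes, the atomic norm needs no preprocessing. Call a response *separated* if those frequencies $\pm\omega_j$ that have nonzero residues are pairwise at least $C_0/N$ apart on the circle.

**Theorem 5:** Let all $r_j=1$ and $n\le c_0N$. With probability at least $1-1/N$, for every separated response and every $T$ with $|T|\le\delta(N,n/N)N$, the decomposition (2) is the unique solution of (4) with exact data.

The proof is in Appendix A-C.

## V. Multiple Runs, Saturation and Outliers

The events in Section IV depend only on the poles. They therefore cover any number of free runs with unknown initial conditions, at no cost in probability, provided each run meets the stated bound on its losses.

They also cover saturation. Let $\delta_*$ be the fraction allowed in Corollary 4 or Theorem 5. Recovery remains exact when the $\lfloor\delta_*N\rfloor$ largest samples are lost. By Chebyshev's inequality, it suffices that the sensor range be $\delta_*^{-1/2}$ times the root mean square of the record. For $n\le N^{1-\epsilon}$ this factor is bounded independently of $n$ and $N$.

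Finally, suppose that an unknown set of samples is overwritten by arbitrary values, and that its size is at most half the bound in Theorem 5. The union of two such sets meets that bound. Under the hypotheses of Theorem 5, the true decomposition is therefore the cheapest one that disagrees with the data on so few samples. This establishes identifiability, but the associated search is not convex.

## VI. Examples

### A. Worst-Case Plants

Let $g_t=r^t$ when $t\equiv-1\pmod m$, and let $g_t=0$ otherwise. This sequence has order $m$. Deleting a fraction $1/m$ of the samples makes it indistinguishable from zero. No method can therefore tolerate a constant fraction of losses for all plants.

### B. Plants With Random Angles

The next result shows that the dependence on $\kappa$ in Theorem 5 is nearly optimal.

**Theorem 6:** Let all $r_j=1$, $n\le c_0N$ and $\kappa=\kappa(N,n/N)$. With probability tending to one as $N\to\infty$, there are a real separated response and a set $T$ with $|T|\le CN/\kappa$ for which the true decomposition is not optimal in (4).

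The proof is in Appendix A-D. The largest fraction that (4) tolerates uniformly over separated responses thus lies between
$$\frac{c}{\kappa\log^3(2\kappa)}\qquad\text{and}\qquad\frac C\kappa,$$
where $\kappa\le C\log N$. It stays bounded away from zero exactly when $n\le N^{1-\epsilon}$ for some fixed $\epsilon>0$.

## VII. Conclusion and Future Work

For plants with random pole angles and polynomially small modal density, convex identification tolerates a constant fraction of losses chosen with full knowledge of the plant, under the conditions of Section IV.

The constants are small and have not been optimized. In particular, the results do not cover the example of [1], in which most samples are discarded. Data-dependent loss of most of the record, general inputs, and efficient correction of outliers at unknown positions are not settled here.

## Appendix A: Proofs

### A. Proof of Theorem 1

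In this proof, $\|f\|^2=L^{-1}\sum_t|f_t|^2=\sum_\xi|x_\xi|^2$. For $A>0$, let $\Phi_A(z)=z\max\{0,1-A/|z|\}$ be soft thresholding. It is 1-Lipschitz on $\mathbb C$, and it is applied to sequences pointwise in time.

*Step 1: Sets with short descriptions.* Let $\ell\ge0$. Consider all pairs $(\tilde f,A)$ such that

- $\tilde f$ has at most $\ell$ nonzero Fourier coefficients, each a Gaussian integer of modulus at most $4L^2$;
- $A$ is an integer in $[1,L^{C_1}]$.

To each pair associate the set of frequencies at which the Fourier coefficient of $\Phi_A(\tilde f)$ has modulus greater than $1/2$. Let $\mathcal B_\ell$ be the family of these sets. Then $\mathcal B_0=\{\emptyset\}$ and $|\mathcal B_\ell|\le L^{C\ell}$.

For a fixed set $B$, the quantity $\Theta(B)=\sum_{\xi\in B}\Theta(\xi)$ is a sum of independent variables in $[0,1]$, with mean at most $\beta|B|$. Hence $\mathbb Ee^{s\Theta(B)}\le\exp(e^s\beta|B|)$ for $s\ge0$. Taking $e^s=\beta^{-1/2}$, so that $s\ge1$, gives
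$$\Pr\{\Theta(B)>\sqrt\beta\,|B|+v\}\le\beta^{v/2}.$$
Since $\beta^\kappa=\beta/L$, a union bound shows that, with probability at least $1-\beta/L$,
$$\Theta(B)\le\sqrt\beta\,|B|+C\kappa\ell\qquad\text{for all }\ell\ge0,\ B\in\mathcal B_\ell.\tag{8}$$
Fix $\Theta$ satisfying (8). We show that (5) follows.

*Step 2: Reductions.* Put $\Lambda=\log(1/\delta)\ge1$ and $\sigma=\|f_{T^c}\|$. If $\delta L<1$, then $T$ is empty, and (5) follows from Cauchy–Schwarz and $\sum_\xi\Theta(\xi)\le n$. If $\kappa\delta\Lambda^3>1$, then (5) is trivial. Assume that neither holds, and normalize $\|x\|_1=1$. Set
$$R=\Big\lceil\sqrt{\kappa/(\delta\Lambda)}\Big\rceil\le2\sqrt{\kappa/(\delta\Lambda)}\le2/\delta\le2L.$$
The left side of (5) equals $\int_0^\infty M(\lambda)\,d\lambda$, where
$$M(\lambda)=\sum_{|x_\xi|>\lambda}\min\{1,\Theta(\xi)\}\le\min\{n,L\}.$$

The range $\lambda<L^{-2}$ contributes at most $1/L\le\delta$. Every Fourier coefficient of $f_T$ has modulus at most $\delta\|f\|_\infty\le\delta$. Parseval's identity for $f_{T^c}$ therefore gives
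$$M(\lambda)\le\min\{n,4\sigma^2/\lambda^2\}\qquad(\lambda>2\delta).\tag{9}$$

*Step 3: Random rounding.* Fix $\lambda\in[L^{-2},2\delta]$. Let $f^\flat$ be the part of $f/\lambda$ formed by the frequencies with $|x_\xi|\le\delta\lambda$, and discard it. For each remaining frequency, round the real and imaginary parts of $x_\xi/\lambda$ to neighboring multiples of $R$, independently and without bias. This gives
$$\tilde f=f/\lambda-f^\flat+z,$$
whose coefficients are Gaussian integers of modulus at most $L^2+\sqrt2R\le4L^2$. From here on, expectations refer to the rounding.

Let $\ell$ be the number of nonzero coefficients of $\tilde f$, and put
$$k=k(\lambda)=\sum_{|x_\xi|>\delta\lambda}\min\Big\{1,\frac{|x_\xi|}{R\lambda}\Big\},\qquad m=k+\Lambda.$$
The rounding of a real number $a$ is nonzero with probability at most $\min\{1,|a|/R\}$, and its variance is at most $R^2\min\{1,|a|/R\}$. Thus $\mathbb E\ell\le2k$. Moreover, each $z_t$ is a sum of independent centered terms of modulus at most $R$, with total variance at most $2R^2k$. Bernstein's tail bound gives, for $v\ge\sqrt{m\Lambda}$,
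$$\Pr\{|z_t|>Rv\}\le4e^{-c\min\{v^2/m,\,v\}}\le4e^{-cv\sqrt{\Lambda/m}}.$$
Choose $A=\lceil C_2R\sqrt{m\Lambda}\rceil$ with $C_2$ large. Integrating the tail yields
$$\mathbb E(|z_t|-A)_+^2\le C\delta R^2m.$$
Also $A\le L^{C_1}$ for a suitable absolute $C_1$.

*Step 4: Thresholding.* The sequence $\Phi_A(f_T/\lambda+z)-f_T/\lambda$ has modulus at most $A+|z_t|$ on $T$, and modulus $(|z_t|-A)_+$ off $T$. Its expected squared norm is therefore at most $C\delta\Lambda R^2m$. By the Lipschitz property, $D=\|\Phi_A(\tilde f)-f/\lambda\|^2$ satisfies
$$\mathbb ED\le C\big(\delta\Lambda R^2m+\|f^\flat\|^2+\sigma^2/\lambda^2\big).\tag{10}$$

Let $B\in\mathcal B_\ell$ be the set associated with $(\tilde f,A)$. By Parseval's identity, at most $4D$ frequencies with $|x_\xi|>\lambda$ lie outside $B$. Likewise, at most $16D$ frequencies with $|x_\xi|\le\lambda/4$ lie inside $B$. For every outcome of the rounding, (8) thus gives
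$$M(\lambda)\le\Theta(B)+4D\le\sqrt\beta\,\#\{|x_\xi|>\lambda/4\}+C\kappa\ell+20D.$$
Take expectations, and use (10) and $M\le n$:
$$\begin{aligned}M(\lambda)\le{}&\sqrt\beta\,\#\{|x_\xi|>\lambda/4\}+C(\kappa+\delta\Lambda R^2)k(\lambda)+C\delta\Lambda^2R^2\\&+C\|f^\flat\|^2+\min\{n,C\sigma^2/\lambda^2\}.\end{aligned}\tag{11}$$

*Step 5: Integration.* Integrating one coefficient at a time gives
$$\int_0^\infty\#\{|x_\xi|>\lambda/4\}\,d\lambda=4,\qquad\int_0^\infty\|f^\flat\|^2\,d\lambda=\delta,$$
$$\int_0^\infty k(\lambda)\,d\lambda=\frac{1+\log(R/\delta)}R\le\frac{C\Lambda}R.$$
The constant term in (11) is integrated only over $\lambda\le2\delta$. Together with (9), this yields
$$\int_0^\infty M(\lambda)\,d\lambda\le4\sqrt\beta+C\Big(\frac{\kappa\Lambda}R+\delta\Lambda^2R+\delta^2\Lambda^2R^2+\delta\Big)+C\sqrt n\,\sigma.$$
By the choice of $R$, each term in parentheses is at most $4\sqrt{\kappa\delta\Lambda^3}$. Since $\sigma=\|f_{T^c}\|_2/\sqrt L$, this proves (5). ∎

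### B. Proof of Theorem 3

We need two lemmas. The first is a finite form of Peller's inequality [19], [20], with a proof included. Let $\mathcal L$ consist of $N$ and the powers of two in $[2,N)$.

**Lemma 7:** There are nonnegative windows $\phi_s$ that sum to one on the record, and scales $L_s\in\mathcal L$, with the following properties. Each $\phi_s$ is supported in the first or the last $L_s$ instants. Moreover, $\sum_s\sqrt{L_s}\le C\sqrt N$, and for every $h$,
$$\sum_sL_s\|\phi_sh\|_{\mathcal W}\le C\|\mathcal H(h)\|_*.\tag{12}$$

*Proof:* Let $d(t)=\min\{t+1,N-t\}$. Define knots by $t_{-1}=-1$, $t_0=0$ and $t_{s+1}=t_s+\lceil d_s/10\rceil$, where $d_s=d(t_s)$. The knots reach $N-1$ and then $N$. For $0\le t_s<N$, let $\phi_s$ be the piecewise linear hat that equals one at $t_s$ and zero at the other knots.

Since $d$ is 1-Lipschitz, both gaps adjacent to $t_s$ are at least $d_s/20$, and $\phi_s$ is supported in $|t-t_s|\le d_s/9$. Two summations by parts give $|\hat\phi_s(\omega)|\le C\min\{d_s,1/(d_s\omega^2)\}$ for $|\omega|\le\pi$. Hence $\|\phi_s\|_{\mathcal W}\le C$.

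Let $L_s$ be the least element of $\mathcal L$ that is at least $10d_s/9$. Then $L_s\le3d_s$, and the support claim holds. For each $D\ge1$, only boundedly many $s$ have $d_s\in[D,2D]$. This gives $\sum_s\sqrt{L_s}\le C\sqrt N$.

Define integer intervals
$$I_s=\{a:|a-\lfloor t_s/2\rfloor|\le d_s/9\},\qquad I_s'=\{b:|b-\lceil t_s/2\rceil|\le2d_s/9\}.$$
Both lie in $[0,K)$, and $|I_s|\ge d_s/9$. If $a\in I_s\cup I_s'$, then $d_s/4\le d(2a)\le3d_s$. The intervals therefore have bounded overlap.

For $t$ in the support of $\phi_s$ and $a\in I_s$, we have $t-a\in I_s'$. Write a singular value decomposition as $\mathcal H(h)=\sum_l\sigma_lv_lw_l^{\mathsf T}$. Then
$$|I_s|\,\phi_sh=\phi_s\cdot\sum_l\sigma_l\,(v_l)_{I_s}*(w_l)_{I_s'}.$$
Parseval and Cauchy–Schwarz give $\|v*w\|_{\mathcal W}\le\|v\|_2\|w\|_2$. It follows that
$$L_s\|\phi_sh\|_{\mathcal W}\le C\sum_l\sigma_l\|(v_l)_{I_s}\|_2\,\|(w_l)_{I_s'}\|_2.$$
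Sum over $s$, using Cauchy–Schwarz and the bounded overlap. ∎

The $2n$ poles are almost surely distinct. Let $\mathcal U\subset\ell_2(\mathbb N)$ be the space of responses, and let $\Pi$ be the orthogonal projection onto it. Let $P$ be the orthogonal projection of $\mathbb C^K$ onto the responses truncated to $[0,K)$. The poles are closed under conjugation, so $P$ is real and symmetric. For $z=(1-1/L)e^{i\omega}$, define
$$\Theta_L(\omega)=\sum_p\frac{(1-|z|^2)(1-|p|^2)}{|1-\bar pz|^2},\tag{13}$$
where the sum runs over all $2n$ poles.

**Lemma 8:** Under (7), the following holds with probability at least $1-1/N$. For every $L\ge2$, every $\omega$, and every interval $J\subset[0,K)$ with $|J|\le L$, the vector $u_t=e^{i\omega t}1_J(t)$ satisfies
$$\|Pu\|_2\le5\sqrt{L\min\{1,\Theta_L(\omega)\}}.$$

*Proof:* Let $\Psi$ be the Blaschke product whose zeros are the poles. Under $x\mapsto X(w)=\sum_tx_tw^t$, the space $\mathcal U$ becomes $H^2\ominus\Psi H^2$. The derivative of $\arg\Psi(e^{i\omega})$ is
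$$\Gamma(\omega)=\sum_p\frac{1-|p|^2}{|e^{i\omega}-p|^2}.$$

Put $\tau=\max_j\tau_j$. At a fixed $\omega$, $\Gamma$ is a sum of $n$ independent variables in $[0,4\tau]$, with total mean $2n$. By Chernoff's bound, it exceeds $4n+16\tau\log N$ with probability at most $N^{-4}$. Since $\tau\le N$, it varies by a bounded factor on each $N$-bin. By (7), we conclude that $\sup\Gamma\le K/2$ with probability at least $1-1/N$. Assume this event.

For $x\in\mathcal U$, the function $Y=\Psi\bar X$ on the circle has only positive Fourier indices. Therefore
$$0\le\int\Big(-i\frac{dY}{d\omega}\Big)\bar Y=\int\Gamma|X|^2-\sum_tt|x_t|^2.$$
At least half of the energy of $x$ thus lies in $[0,K)$. Testing $u$ against responses gives $\|Pu\|_2\le\sqrt2\,\|\Pi u\|_2$.

Let $k_t=z^t$ for $t\ge0$. Then $u=q*k$, where $q_t=u_t-zu_{t-1}$ and $\|q\|_1\le3$. The space $\mathcal U$ is invariant under the backward shift, so delaying $k$ does not increase the norm of its projection. Hence $\|\Pi u\|_2\le3\|\Pi k\|_2$.

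Finally, the reproducing kernel of $H^2\ominus\Psi H^2$ gives
$$\|\Pi k\|_2^2=\frac{1-|\Psi(z)|^2}{1-|z|^2}\le L\min\{1,\Theta_L(\omega)\}.$$
The inequality uses $1-\prod(1-a_p)\le\sum a_p$, where the $a_p\in[0,1]$ are the summands in (13). ∎

*Proof of the theorem:* Each summand in (13) belonging to mode $j$ is a Poisson kernel of radius $r_j(1-1/L)$, multiplied by a factor at most $8/(L+\tau_j)$. It varies by a bounded factor on each $L$-bin. Its bin suprema therefore sum to at most $C$, and each has expectation at most $C/(L+\tau_j)$.

Group the summands in conjugate pairs. Whenever $\beta_L\le c_0$, Corollary 2 applies to $\Theta_L/C$ with $\beta=\beta_L$. Apply it at every $L\in\mathcal L$ with $\delta(L,\beta_L)L\ge1$. These scales satisfy $L\ge1/(4c_0)$, so the total failure probability is at most
$$\sum_L\beta_L/L\le\min\Big\{c_0,\sum_j(1-r_j)\Big\}.$$
Assume these events and that of Lemma 8.

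Let $T$ be admissible and $h\in\mathbb C^N$. Fix $s$, and write $f=\phi_sh$ and $L=L_s$. The matrix $\mathcal H(f)$ is supported in $J\times J$ for an interval $J$ with $|J|\le L$. With $u_\omega=(e^{i\omega t}1_J(t))_t$, Fourier inversion gives $\mathcal H(f)=\int\hat f(\omega)u_\omega u_\omega^{\mathsf T}$.

Use Lemma 8, the inequality $\sqrt a\le\sqrt\gamma+a/\sqrt\gamma$, and (6):
$$\begin{aligned}\|P\mathcal H(f)\|_*&\le5L\int\sqrt{\min\{1,\Theta_L\}}\;|\hat f|\\&\le C\sqrt\gamma\,L\|f\|_{\mathcal W}+C\sqrt{nL/\gamma}\,\|f_{T^c}\|_2.\end{aligned}$$
At a scale with $\delta(L,\beta_L)L<1$, admissibility gives $f=f_{T^c}$. The same final bound then follows from $\|P\mathcal H(f)\|_*\le\sqrt{2n}\,\|\mathcal H(f)\|_F\le\sqrt{2nL}\,\|f\|_2$.

The constants $C$ so far do not depend on $c_0$. Sum over $s$ using Lemma 7, and take $c_0$ small. For $Z=\mathcal H(h)$ we obtain
$$\|PZ\|_*\le\tfrac16\|Z\|_*+C\sqrt{nN}\,\|h_{T^c}\|_2.\tag{14}$$

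Now take $h=g^\star-g$, so that $\|h_{T^c}\|_2\le2\eta$. Put $X=\mathcal H(g)=PXP$. Passing to diagonal blocks does not increase the nuclear norm, and $\|ZP\|_*=\|PZ\|_*$ by symmetry. Since $g$ is feasible in (3),
$$\begin{aligned}\|X\|_*\ge\|X+Z\|_*&\ge\|X+PZP\|_*+\|(I-P)Z(I-P)\|_*\\&\ge\|X\|_*+\|Z\|_*-3\|PZ\|_*.\end{aligned}$$
Combining this with (14) gives $\|Z\|_*\le C\sqrt{nN}\,\eta$. ∎

### C. Proof of Theorem 5

Shift time so that the record is $|t|<K$. This changes only the phases of the residues. Apply Corollary 2 with $L=N$ and $\beta=n/N$, taking $\theta_j$ to be half the sum of the indicators of the bins that contain $\omega_j$ and $-\omega_j$.

Fix $T$ and a nonzero separated response, with frequency set $S$ and residues $b_\nu$. Each bin contains at most one point of $S$. On a bin, $|\hat f|$ is bounded by its mean plus the total variation of $\hat f$ there. For $f$ supported on $T$, apply (6) to $f$ and to $(tf_t)$. Bernstein's inequality $\int|\hat f'|\le K\int|\hat f|$ then gives
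$$\frac1K\sum_{\nu\in S}|\hat f(\nu)|\le C\gamma\|f\|_{\mathcal W}.\tag{15}$$

Let
$$F(\omega)=\Big(\frac{\sin(K\omega/2)}{K\sin(\omega/2)}\Big)^2,\qquad F_1=\frac{KF'}{F''(0)}.$$
For $|\omega|\le\pi$ and $0\le l\le3$, the Fejér kernel satisfies
$$0\le F(\omega)\le1-c\min\{1,K^2\omega^2\},\qquad|F^{(l)}(\omega)|\le\frac{CK^l}{1+K^2\omega^2},\tag{16}$$
and $F''(0)=-(K^2-1)/6$. For $\alpha=(\alpha_\nu,\alpha'_\nu)_{\nu\in S}$, put
$$Q_\alpha(\omega)=\sum_{\nu\in S}\big(\alpha_\nu F(\omega-\nu)+\alpha'_\nu F_1(\omega-\nu)\big).$$

Pair a polynomial $Q=\sum_{|t|<K}q_te^{i\omega t}$ with a record $h$ by $[Q,h]=\sum_tq_th_t$. The dual of the atomic norm is then $\|Q\|_\infty$. Let $\psi$ be the coefficient sequence of $KF$ or of $KF_1$. By (16), $\|\psi\|_{\mathcal W}\le C$, so $\|\psi h\|_{\mathcal W}\le C\|h\|_{\mathcal A}$. Applying (15) to $\psi h$ gives
$$|[Q_\alpha,h]|\le C\gamma\|\alpha\|_\infty\|h\|_{\mathcal A}\qquad\text{for all $h$ supported on }T.$$
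By the Hahn–Banach theorem, there is a polynomial $E_\alpha$ of degree less than $K$ that has the same coefficients as $Q_\alpha$ on $T$ and satisfies $\|E_\alpha\|_\infty\le C\gamma\|\alpha\|_\infty$. The coefficients of $\tilde Q_\alpha=Q_\alpha-E_\alpha$ vanish on $T$.

Write $\mathcal JQ=(Q(\nu),Q'(\nu)/K)_{\nu\in S}$. Separation, (16), and Bernstein's inequality for $E_\alpha$ imply
$$\|\mathcal J\tilde Q_\alpha-\alpha\|_\infty\le\epsilon_1\|\alpha\|_\infty,\qquad\epsilon_1=C(\gamma+C_0^{-2})\le\tfrac12.$$
Given $\alpha^0$, define $\alpha^{l+1}=\alpha^l-\mathcal J\tilde Q_{\alpha^l}$. The series $Q=\sum_l\tilde Q_{\alpha^l}$ converges geometrically. Its coefficients vanish on $T$, and $\mathcal JQ=\alpha^0$.

Take $\alpha^0=(\bar b_\nu/|b_\nu|,0)_{\nu\in S}$. On the arc of points whose nearest element of $S$ is $\nu$, let $G=Q-\alpha^0_\nu F(\cdot-\nu)$. The same estimates give $|G|\le C\epsilon_1$ and $|G''|\le C\epsilon_1K^2$ on this arc. Since $G(\nu)=G'(\nu)=0$,
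$$|G(\omega)|\le C\epsilon_1\min\{1,K^2|\omega-\nu|^2\}.$$
For small $c_0$ and large $C_0$, (16) now gives $|Q|<1$ off $S$.

Any feasible coefficients $(\tilde b_\omega)$ in (4) satisfy
$$\sum_\omega\tilde b_\omega Q(\omega)=[Q,g]=\sum_{\nu\in S}|b_\nu|.$$
Their cost is therefore at least $\sum|b_\nu|$, with equality only if they are supported on $S$. The construction above interpolates arbitrary values on $S$ using observed instants only. Hence the data determine any coefficients supported on $S$, and $\tilde b=b$. ∎

### D. Proof of Theorem 6

If $\kappa$ is at most a large absolute constant, take a response with one conjugate pair of modes and delete the whole record. Otherwise $n\ge\sqrt N$, and $\ell=\lfloor c\kappa\rfloor$ is large.

Let $\Delta=2C_0/N$. Consider the arcs of half-length $1/(10N)$ centered at the multiples of $\Delta$ in $[\pi/4,3\pi/4]$. They contain at least $cN/\ell$ disjoint blocks of $\ell$ consecutive arcs.

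Use only the first $n'$ angles, where $n'$ is an independent Poisson variable of mean $n/2$. This is possible with probability $1-o(1)$. In the Poisson process the arcs are hit independently, each with probability at least $cn/N\ge(n/N)^C$. If the constant in $\ell$ is small enough, all arcs of a given block are hit with probability at least $N^{-1/2}$. Since $\ell\le C\log N$, this happens for some block with probability $1-o(1)$.

We thus obtain angles $\nu_k$ with $|\nu_k-(k_0+k)\Delta|\le1/(10N)$ for $0\le k<\ell$. Put
$$g_t=\frac1\ell\sum_{k<\ell}e^{i\nu_kt},\qquad D(v)=\frac1\ell\sum_{k<\ell}e^{ikv},\qquad g^0_t=e^{ik_0\Delta t}D(\Delta t).$$
Duality and Bernstein's inequality give $\|e^{i\nu t}-e^{i\nu't}\|_{\mathcal A}\le N|\nu-\nu'|$. Hence $\|g-g^0\|_{\mathcal A}\le1/10$.

Let $V$ be the $2\pi$-periodic extension of $(1-|v|/a)_+$, where $a=C_3/\ell\le\pi$. Its Fourier coefficients $V_m$ are nonnegative, sum to one, and satisfy $V_m\le C/(am^2)$. The coefficients of $D(v)(1-e^{imv})$ have $\ell_1$ norm at most $\min\{2,2|m|/\ell\}$. For large $C_3$, those of $D(1-V)$ therefore have $\ell_1$ norm at most
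$$\sum_mV_m\min\{2,2|m|/\ell\}\le\frac15+\frac C{a\ell}\le\frac12.$$

The sequence $x_t=g_t-g^0_tV(\Delta t)$ thus has atomic norm at most $3/5$. It agrees with $g$ outside
$$T=\{t:\operatorname{dist}(\Delta t,2\pi\mathbb Z)<a\},$$
and $|T|\le CN/\ell\le CN/\kappa$. The real response $\operatorname{Re}g$ is separated, and its true decomposition costs one. The sequence $\operatorname{Re}x$ fits the same data at cost at most $3/5$. ∎
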